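\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rowz}[1]{\|#1\|_{\text{row-}0}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\conv}{conv}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{An exact convex model for non-negative matrix factorization when some pure pixels are missing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex framework is given for selecting dictionary atoms from a non-negative data matrix when some atoms do not occur in the data. Esser, M\"oller, Osher, Sapiro and Xin found an exact convex relaxation of row sparsity for the case in which every endmember has a pure pixel. We allow $t$ of $n$ linearly independent endmembers to have none, with no condition on coherence or on the mixed pixels. After at most $t^2+2t$ suitable pixels are projected out, a convex model has a unique minimizer, whose non-zero rows are exactly the remaining pure pixels. For $d$ pixels, all minimizers of the underlying row-$0$ problem can be found in time $d^{O(t)}$ times a polynomial. The order of this exponent is optimal under the exponential time hypothesis, and for linearly dependent endmembers the problem is NP-hard already at $t=1$. We apply the result to matrix factorization and to exact hyperspectral endmember recovery.
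\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{R}{epresenting} a data set by a few of its own members gives a low dimensional model whose coordinates can be interpreted. For non-negative data, Esser et al.\ \cite{EMOSX} showed that the smallest such dictionary can be selected by convex optimization. Their dictionary consists of the true sources provided that each source is observed alone at least once. A single source that occurs only in mixtures, such as a thin film or a trace chemical, breaks this assumption. In this work we extend their exactness result to data with such hidden sources, at a cost that is exponential only in the number of hidden ones.

The rest of the introduction describes the problem, the results and earlier work. Section \ref{sec:method} sets up the row-$0$ problem and the convex model. Section \ref{sec:l0} contains the main results, Theorems \ref{thm:exact} and \ref{thm:list}, and a stability estimate. Section \ref{sec:appl} applies them to factorization and unmixing, and Section \ref{sec:limits} shows which restrictions cannot be removed.

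\subsection{The problem and its geometric interpretation}
Let $X=AS\in\R^{m\times d}$ with $A,S\ge0$. In the language of hyperspectral imaging, the columns of $X$ are \emph{pixels}, those of $A$ are \emph{endmembers}, and $S$ holds the \emph{abundances}. A pixel is \emph{pure} if it is a multiple of an endmember. Lemma III.1 of \cite{EMOSX} states that for distinct normalized pixels the problem
\begin{equation}\label{eq:old}
\min_{T\ge0}\rowz{T}\quad\text{such that}\quad XT=X,
\end{equation}
where $\rowz{T}$ counts the non-zero rows, keeps its set of minimizers when the objective is replaced by $\|T\|_{1,\infty}=\sum_i\max_j|T_{i,j}|$. The selected pixels are the extreme rays of the data cone. The lemma needs no incoherence, and no gap between pure and mixed pixels.

Call an endmember \emph{hidden} if it has no pure pixel. To see the effect of just one, take independent endmembers $a_1,\dots,a_{n-1},b$ with $n\ge3$, and the pixels
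\begin{equation}\label{eq:frustum}
a_i\quad\text{and}\quad(1-\mu)a_i+\mu b,\qquad 1\le i\le n-1,
\end{equation}
where $0<\mu<1$. The data form a truncated pyramid. Every pixel is a vertex, so (\ref{eq:old}) selects all $2n-2$ of them. As $\mu\to0$ the data approach a prism, up to a linear change of coordinates, and its two ends become hard to tell apart. In general the pure pixels span a face of codimension $t$ of the data hull, where $t$ is the number of hidden endmembers. There can be exponentially many faces of that codimension even when $t=1$.

\subsection{The proposed approach}
We account for the hidden endmembers by letting $X-XT$ be non-negative of rank at most $t$. The idea for solving the resulting problem is visible in (\ref{eq:frustum}). A pure pixel and its slightly contaminated copy span a plane that contains $b$, however small $\mu$ is. Projecting out these two pixels turns each of the other mixed pixels into a shortened copy of a pure one.

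In general no small set of pixels spans the hidden endmembers. We show that a small set nevertheless comes close enough that the error left in each pixel is \emph{proportional to the impurity of that pixel}. This is why no gap is needed. For independent endmembers we obtain the following.
\begin{itemize}
\item After at most $t^2+2t$ suitable pixels are projected out, a convex model is an exact relaxation of row sparsity and selects exactly the remaining pure pixels (Theorem \ref{thm:exact}). For $t=0$ nothing is projected out, and the minimizer is that of \cite{EMOSX}.
\item With only $4t$ pixels projected out, the model makes $O(t)$ mistakes. Trying all choices gives every minimizer of the row-$0$ problem in time $d^{O(t)}$ times a polynomial (Theorem \ref{thm:list}).
\end{itemize}

\subsection{Applications and related work}
Convex self-dictionary models have been developed much further since \cite{EMOSX}, mainly to handle noise and near duplicates \cite{BRRT,Gillis13,GL,FuMa,Miz22,PLNG}. These analyses, like that of the separable algorithm of Arora et al.\ \cite{AGKM}, assume that every endmember is present up to the noise level.

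Without that assumption, non-negative matrix factorization (NMF) is NP-hard \cite{Vavasis}, and the general algorithms have exponent $O(n^2)$ for $n$ endmembers \cite{AGKM,Moitra}. If the pixels are sufficiently scattered, the endmembers are identified by a minimum volume criterion \cite{Lin15,BGS}, or by a convex problem that takes all facets of the data hull as its input \cite{Lin18}. Ge and Zou \cite{GZ} and Abdolali and Gillis \cite{AG} use faces that are well filled with data. Pan and Gillis \cite{PG} let an endmember have a pure band in place of a pure pixel, and Gillis and Rajk\'o \cite{GR} study when individual endmembers are unique. We know of no earlier polynomial time method that assumes only that all but one of the endmembers have pure pixels.

Several of our tools are borrowed. Without the projection, our convex model is the optimal design problem of Kiefer and Wolfowitz \cite{KW}, which is dual to the smallest enclosing ellipsoid. Its exactness for $t=0$ is due to Mizutani \cite{Miz14}; see also \cite{GV15}. Projecting out chosen pixels is the basic step of the successive projection algorithm analyzed in \cite{GV14}. We choose these pixels by means of barycentric spanners \cite{AK} and volumetric spanners \cite{HK}, and for the latter we use the exchange argument of \cite{BMV}. The new step is to take spanners of the residuals \emph{divided by the impurities}, and to project out each chosen pixel together with its dominant pure pixel.

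\section{Convex detection model with hidden endmembers}
\label{sec:method}
Throughout, $X\ge0$ has rank $n$ and $d\ge2$ distinct columns $X_j$, each summing to one, and $0\le t<n$. Rescaling columns does not change the possible row supports in (\ref{eq:old}) or (\ref{eq:l0}), so it does not matter that \cite{EMOSX} normalizes in $l_2$. We write $X_I$ for the columns indexed by $I$ and $\one_I$ for the indicator vector of $I$, and put
\[
\mu_0=\tfrac12\min_{i\ne j}\|X_i-X_j\|_1\in(0,1].
\]
In statements about running time, $X$ is rational and has bit length $L$.

\subsection{Row sparsity with a low rank residual}
The problem we want to solve is
\begin{equation}\label{eq:l0}
\min_{T\ge0}\rowz{T}\quad\text{such that}\quad R=X-XT\ge0,\quad\rank R\le t .
\end{equation}
For $t=0$ this is (\ref{eq:old}). If $T$ is feasible and has row support $I$, then
\begin{equation}\label{eq:sum}
\range X=\range X_I+\range R,
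\end{equation}
so $|I|\ge n-t$. We call a feasible $T$ \emph{tight} if $|I|=n-t$.

We say that $X$ \emph{has at most $t$ hidden endmembers} if $X=AS$ with $A\in\R^{m\times n}$ and $A,S\ge0$, where the columns of $A$ sum to one and $n-t$ of them are columns of $X$. The rows of $S$ that belong to these $n-t$ pure pixels then form a tight $T$. In this case the minimizers of (\ref{eq:l0}) are exactly the tight matrices.

Every feasible $T$ satisfies
\begin{equation}\label{eq:basic}
\sum_iT_{i,j}=1-\|R_j\|_1\le1,\qquad 1-T_{i,j}\ge\mu_0\quad(i\ne j).
\end{equation}
The first relation comes from summing the entries of $X_j=XT_j+R_j$. For the second, $X_j-T_{i,j}X_i$ is non-negative with sum $1-T_{i,j}$, so $\|X_j-X_i\|_1\le2(1-T_{i,j})$.

\subsection{Data reduction by projection}
For a set $E$ of pixels let $n_E=n-\rank X_E$, and let $P_E$ be a linear map from $\range X$ onto $\R^{n_E}$ with kernel $\range X_E$. The reduced data are $Y=P_EX$. Nothing below depends on which such map is used.

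\subsection{The selection model}
The model for the set $E$ is
\begin{equation}\label{eq:model}
\min_{Z\in\R^{d\times d},\ w\ge0}\ \sum_iw_i\quad\text{such that}\quad YZ=Y,\qquad\sum_i\frac{Z_{i,j}^2}{w_i}\le1\ \text{ for all }j,
\end{equation}
where $0/0=0$ and $z^2/0=\infty$ for $z\ne0$. It is jointly convex. If the columns of $Z$ lie in the Euclidean unit ball, we may take $w$ to be the indicator of the row support. Hence (\ref{eq:model}) is a relaxation of
\begin{equation}\label{eq:l0red}
\min_Z\rowz{Z}\quad\text{such that}\quad YZ=Y,\qquad\|Z_j\|_2\le1\ \text{ for all }j.
\end{equation}
If the columns lie in the $l_1$ unit ball, we may take $w_i=\max_j|Z_{i,j}|$, at cost $\|Z\|_{1,\infty}$. We use the quadratic constraint because the projection creates signed errors that are small in $l_2$ but need not be small in $l_1$.

Let $M=\sum_iw_iY_iY_i^\top$. If $(Z,w)$ is feasible, the Cauchy--Schwarz inequality gives
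\begin{equation}\label{eq:lmi}
M\succeq Y_jY_j^\top\quad\text{for all }j .
\end{equation}
Conversely, (\ref{eq:lmi}) implies that $M$ is invertible and that $Z_{i,j}=w_iY_i^\top M^{-1}Y_j$ is feasible. We therefore call $w\ge0$ feasible if (\ref{eq:lmi}) holds. Such a $w$ defines a semi-inner product
\[
\langle u,v\rangle_w=(P_Eu)^\top M^{-1}P_Ev
\]
on $\range X$, which vanishes on $\range X_E$. From (\ref{eq:lmi}) and the definition of $M$,
\begin{equation}\label{eq:iso}
\|X_j\|_w\le1,\qquad\sum_jw_j\langle X_j,v\rangle_w^2=\|v\|_w^2,\qquad\sum_jw_j\|X_j\|_w^2=n_E,\qquad w_j\|X_j\|_w^2\le1 .
\end{equation}
The last inequality follows from the second relation with $v=X_j$.

By (\ref{eq:iso}), $\sum_jw_j\ge n_E$. The Kiefer--Wolfowitz theorem \cite{KW} says that for vectors $Y_j$ spanning $\R^k$ there is a probability vector $\pi$ with $Y_j^\top(\sum_i\pi_iY_iY_i^\top)^{-1}Y_j\le k$ for all $j$. Thus $w=n_E\pi$ is feasible, and the optimal value of (\ref{eq:model}) is $n_E$. For an optimal $w$ we then have $\|X_j\|_w=1$ whenever $w_j>0$, and so $w\le\one$.

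\subsection{Refinement of a candidate set}
The convex model proposes sets of pixels. Linear programming tests a set and restores non-negative coefficients.

\begin{lemma}\label{lem:lp}
Let $|I|=n-t$. A matrix $T$ that vanishes outside the rows $I$ is feasible for (\ref{eq:l0}) if and only if these rows equal $WX$ for some $W$ with
\begin{equation}\label{eq:lp}
WX_I=\Id,\qquad WX\ge0,\qquad X_IWX\le X .
\end{equation}
In that case $X_I$ has independent columns, $\rank R=t$, and the sum (\ref{eq:sum}) is direct.
\end{lemma}
\begin{proof}
If $T$ is feasible, counting dimensions in (\ref{eq:sum}) proves the last sentence. Let $W$ give the coordinates along $X_I$ in this direct sum. Then $WX$ consists of the rows $I$ of $T$, and (\ref{eq:lp}) holds. Conversely, under (\ref{eq:lp}) the map $\Id-X_IW$ vanishes on a subspace of $\range X$ of dimension $n-t$. So $R=(\Id-X_IW)X$ has rank at most $t$, and it is non-negative.
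\end{proof}

\subsection{Numerical optimization}
\label{sec:numerics}
The feasible $w\in[0,3]^d$ form a convex body that contains $[1,3]^d$ and all optimal $w$. Membership is decided by the rational test (\ref{eq:lmi}), and increasing $w$ preserves (\ref{eq:lmi}). The ellipsoid method \cite{GLS}, followed by a small increase of all weights, therefore finds a feasible $w$ with $\sum_jw_j\le n_E+\epsilon$ in time polynomial in $L$ and $\log(1/\epsilon)$. We will use $\epsilon=\mu_0/30$, for which this time is polynomial in $L$.

\section{The connection between row-$0$ and the convex model}
\label{sec:l0}
Fix a feasible $T$ for (\ref{eq:l0}), with row support $I$ and residual $R$. For $j\notin I$ let $i(j)\in I$ maximize $T_{i,j}$, and define the \emph{impurity} $\mu_j=1-T_{i(j),j}\ge\mu_0$. Let $g_j$ be $T_j/\mu_j$ with entry $i(j)$ set to zero, and let $r_j=R_j/\mu_j$. By (\ref{eq:basic}),
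\begin{equation}\label{eq:strip}
X_j=(1-\mu_j)X_{i(j)}+\mu_j(Xg_j+r_j),\qquad g_j\ge0,\quad\|g_j\|_1\le1 .
\end{equation}
In particular,
\begin{equation}\label{eq:key}
Xg_l+r_l\in\range X_E\quad\text{whenever }l\in E\text{ and }i(l)\in E .
\end{equation}
These quantities appear only in the analysis. The algorithm does not need them.

\subsection{The model without projection}
We first see how far a single convex problem goes. Let $T$ be tight, let $E=\emptyset$, and let $w$ be optimal. By Lemma \ref{lem:lp}, $\Pi=X_IW$ is a projection of rank $n-t$ on $\range X$, and $\Pi X_j=XT_j$. Taking its trace and using (\ref{eq:iso}),
\[
n-t=\sum_jw_j\langle X_j,\Pi X_j\rangle_w
\le\frac12\sum_jw_j\sum_{i\in I}\big(T_{i,j}^2+\langle X_j,X_i\rangle_w^2\big)
\le\frac12\sum_jw_j\|T_j\|_2^2+\frac{n-t}2 .
\]
By (\ref{eq:basic}), $\|T_j\|_2^2\le\max_iT_{i,j}$, which is at most $1$ for $j\in I$ and equals $1-\mu_j$ for $j\notin I$. Since $\sum_jw_j=n$, we get $\sum_{j\notin I}w_j\mu_j\le t$. Since $w\le\one$, we also have $\|w-\one_I\|_1=2\sum_{j\notin I}w_j-t$. This proves the following.

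\begin{lemma}\label{lem:single}
If $T$ is tight and $\mu_j\ge\mu>0$ for all $j\notin I$, then every optimal $w$ for $E=\emptyset$ satisfies $\|w-\one_I\|_1\le(2/\mu-1)t$.
\end{lemma}

The lemma is useful when mixed pixels are far from pure. The projection removes the dependence on $\mu$.

\subsection{Exactness for distinct noise-free data}
We start from a sufficient condition, which is essentially that of \cite{Miz14}.

\begin{lemma}\label{lem:ball}
Let $K$ and $E$ be disjoint, and let the columns of $X_{K\cup E}$ be a basis of $\range X$. Let $C_j\in\R^K$ hold the coordinates of $X_j$ along $X_K$ in this basis. If $\|C_j\|_2<1$ for all $j\notin K$, then (\ref{eq:model}) and (\ref{eq:l0red}) have the same unique minimizer $Z$. Its rows $K$ equal $C$, its other rows vanish, and $w=\one_K$.
\end{lemma}
\begin{proof}
The constraint $YZ=Y$ is equivalent to $CZ=C$, and $C_K=\Id$. The stated pair is feasible and has value $|K|$. For any feasible pair and any $i\in K$,
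\[
1=\Big(\sum_jC_{i,j}Z_{j,i}\Big)^2\le\sum_jw_jC_{i,j}^2 .
\]
Summing over $i$ gives $|K|\le\sum_jw_j\|C_j\|_2^2\le\sum_jw_j$. Equality forces $w_j=0$ for $j\notin K$, and then $w=\one_K$. So $Z$ vanishes outside the rows $K$, and $CZ=C$ determines it. Since (\ref{eq:model}) is a relaxation of (\ref{eq:l0red}) and this $Z$ has $|K|$ non-zero rows, it is also the only minimizer of (\ref{eq:l0red}).
\end{proof}

Now let $T$ be tight. By Lemma \ref{lem:lp}, $R_i=0$ for $i\in I$, and the vectors $r_j$, $j\notin I$, span a space of dimension $t$. Choose $t$ of them, indexed by $J$, that span a parallelepiped of the largest volume. By Cramer's rule,
\[
r_j=\sum_{l\in J}c_{l,j}r_l\quad\text{with }|c_{l,j}|\le1\qquad(j\notin I).
\]
Put $g=\sum_{l\in J}g_l$, so that $g\ge0$ and $\|g\|_1\le t$. Let $H\subseteq I$ index the $t^2$ largest entries of $g$ in $I$, with $H=I$ if $|I|\le t^2$. Define
\[
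E=J\cup i(J)\cup H,\qquad K=I\setminus E .
\]
Then $|E|\le t^2+2t$. Moreover $K\cup E=I\cup J$ indexes a basis of $\range X$, because the sum (\ref{eq:sum}) is direct.

The restriction $g_K$ has norm at most $1/2$. This is trivial if $t=0$ or $H=I$. Otherwise, with $s$ the smallest entry of $g$ on $H$,
\[
\|g_K\|_2^2\le s\|g_K\|_1\le s(t-t^2s)\le\tfrac14 .
\]

For $j\in E$ we have $C_j=0$. For $j\notin I$ write $X_j=XT_j+\mu_j\sum_lc_{l,j}r_l$. By (\ref{eq:key}), replacing $r_l$ by $-Xg_l$ does not change the coordinates along $X_K$. Hence $C_j$ is the restriction to $K$ of $T_j-\mu_j\sum_lc_{l,j}g_l$. The entries of $\sum_lc_{l,j}g_l$ are bounded in absolute value by those of $g$, so
\begin{equation}\label{eq:margin}
\|C_j\|_2\le\sqrt{1-\mu_j}+\frac{\mu_j}2\le1-\frac{\mu_j^2}8<1 .
\end{equation}
Lemma \ref{lem:ball} applies, and we have proved the first main result.

\begin{thm}\label{thm:exact}
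Let $X$ have at most $t$ hidden endmembers. Let $I$ be the row support of any minimizer of (\ref{eq:l0}), for example the $n-t$ pure pixels. There is a set $E$ of at most $t^2+2t$ pixels for which the row-$0$ problem (\ref{eq:l0red}) and the convex problem (\ref{eq:model}) have the same unique minimizer. Its non-zero rows are exactly those in $I\setminus E$, and $w=\one_{I\setminus E}$.
\end{thm}

With one hidden endmember, three pixels suffice, whatever the values of $n$ and $d$ and the coherence of $A$.

\subsection{Projecting out fewer pixels}
Trying all sets $E$ of Theorem \ref{thm:exact} takes $d^{O(t^2)}$ convex problems. To make the exponent linear, we use a redundant spanner and accept $O(t)$ mistakes. The argument also tolerates some linear dependence and inexact solutions. So let $T$ be any feasible matrix with $|I|\le n-t+e$, where $e\ge0$ is an integer.

\subsubsection{Choice of $E$}
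The vectors $r_j$, $j\notin I$, span a space of dimension $s\le t$. If $s=0$, take $J$ empty. Otherwise fix coordinates in that space and choose a multiset $J$ of $2s$ indices that maximizes $\det G$, where $G=\sum_{l\in J}r_lr_l^\top$. Let $\tau_j=r_j^\top G^{-1}r_j$. Exchanging one copy of $l\in J$ for $j$ multiplies the determinant by
\[
(1+\tau_j)(1-\tau_l)+(r_l^\top G^{-1}r_j)^2\le1 .
\]
Summing over $l\in J$ gives $(1+\tau_j)s+\tau_j\le2s$, so $\tau_j\le1$. With $c_{l,j}=r_l^\top G^{-1}r_j$ we obtain
\begin{equation}\label{eq:spanner}
r_j=\sum_{l\in J}c_{l,j}r_l,\qquad\sum_{l\in J}c_{l,j}^2\le1\qquad(j\notin I).
\end{equation}
Let $E=J\cup i(J)$, taken as a set. Both $E\cap I$ and $E\setminus I$ have at most $2t$ elements. From $n_E\ge n-|E\cap I|-2t$ we get
\begin{equation}\label{eq:count}
|I\setminus E|\le n_E+t+e .
\end{equation}

\subsubsection{An average over the weights}
Let $w$ be feasible for this $E$, with $\sum_jw_j\le n_E+\epsilon$. Put $\epsilon_j=1-\|X_j\|_w^2\ge0$. By (\ref{eq:iso}), $\sum_jw_j\epsilon_j\le\epsilon$. Define
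\[
\theta_j=\Big(\sum_{l\in J}\langle X_j,r_l\rangle_w^2\Big)^{1/2},\qquad
Q_j=\sum_{i\in I}\langle X_j,X_i\rangle_w^2+6\theta_j^2 .
\]
For $l\in J$, relations (\ref{eq:strip}) and (\ref{eq:key}) give $\|r_l\|_w=\|Xg_l\|_w\le1$. This is where the projection is used, since without it $\|r_l\|_w$ can be of order $1/\mu_l$. By (\ref{eq:iso}) and (\ref{eq:count}),
\begin{equation}\label{eq:upper}
\sum_jw_jQ_j=\sum_{i\in I}\|X_i\|_w^2+6\sum_{l\in J}\|r_l\|_w^2\le|I\setminus E|+12t\le n_E+13t+e .
\end{equation}

\subsubsection{Mixed pixels contribute more}
For $j\in I$ the term $i=j$ gives $Q_j\ge(1-\epsilon_j)^2\ge1-3\epsilon_j/\mu_0$.

For $j\notin I$ let $i\in I$ maximize $|\langle X_j,X_i\rangle_w|$. Let $\alpha$ be the largest of these numbers over $I\setminus\{i\}$, with $\alpha=0$ if $|I|=1$. Take the inner product of $X_j=XT_j+\mu_jr_j$ with $X_j$. By (\ref{eq:basic}) and (\ref{eq:spanner}),
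\[
1-\epsilon_j\le T_{i,j}+(1-T_{i,j})\alpha+\mu_j\theta_j .
\]
Since $\mu_0\le\mu_j\le1-T_{i,j}$, it follows that $\alpha+\theta_j\ge1-\epsilon_j/\mu_0$. The Cauchy--Schwarz inequality and $z^2\ge2z-1$ now give
\[
Q_j\ge2\alpha^2+6\theta_j^2\ge\tfrac32(\alpha+\theta_j)^2\ge\tfrac32-3\epsilon_j/\mu_0 .
\]
Insert both lower bounds into (\ref{eq:upper}) and use $\sum_jw_j\ge n_E$. The result is
\begin{equation}\label{eq:out}
\sum_{j\notin I}w_j\le26t+2e+6\epsilon/\mu_0 .
\end{equation}

Finally let $u_j=w_j\|X_j\|_w^2\le w_j$. By (\ref{eq:iso}) these numbers lie in $[0,1]$ and sum to $n_E$. They vanish on $E$, and $\|w-u\|_1\le\epsilon$. Therefore
\[
\|w-\one_{I\setminus E}\|_1\le\epsilon+|I\setminus E|-n_E+2\sum_{j\notin I}u_j .
\]
Together with (\ref{eq:count}) and (\ref{eq:out}), this shows the following.

\begin{lemma}\label{lem:near}
Let $T$ be feasible for (\ref{eq:l0}) with row support $I$, where $|I|\le n-t+e$. There is a set $E$ with $|E|\le4t$ and $|E\cap I|\le2t$ such that every feasible $w$ within $\epsilon$ of the optimal value of (\ref{eq:model}) satisfies
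\[
\|w-\one_{I\setminus E}\|_1\le53t+5e+13\epsilon/\mu_0 .
\]
\end{lemma}

The algorithm is now as follows.
\begin{enumerate}
\item For every $E$ with $|E|\le4t$, solve (\ref{eq:model}) to accuracy $\epsilon=\mu_0/30$ and put $\hat I=\{j:w_j>1/2\}$.
\item List all sets that differ from some $\hat I$ in at most $108t+10e$ elements.
\item Test each listed set of size $n-t$ by the linear system (\ref{eq:lp}).
\end{enumerate}
For the set $E$ of Lemma \ref{lem:near}, each element in which $\hat I$ differs from $I\setminus E$ contributes at least $1/2$ to the $l_1$ distance. Their number is an integer, so it is at most $106t+10e$. Adding $E\cap I$ changes at most $2t$ more elements, so $I$ is listed. With Lemma \ref{lem:lp} and Section \ref{sec:numerics} we arrive at the second main result.

\begin{thm}\label{thm:list}
For any $X$, $t$ and $e$, the feasible matrices of (\ref{eq:l0}) with at most $n-t+e$ non-zero rows have only $d^{O(t+e)}$ different row supports. A list containing all of them can be computed deterministically in time $d^{O(t+e)}L^{O(1)}$.

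If $X$ has at most $t$ hidden endmembers, the entire set of minimizers of (\ref{eq:l0}) can be computed in time $d^{O(t)}L^{O(1)}$, as a union of polytopes given by (\ref{eq:lp}).
\end{thm}

\subsection{Noisy data}
Lemma III.2 of \cite{EMOSX} gives convergence along subsequences as the noise vanishes. For the present model, the strict inequality (\ref{eq:margin}) keeps the support exact under small noise. Since noise can raise the rank, we first retain only $n$ bands, on which the noise-free data have rank $n$. This does not change (\ref{eq:model}) in the noise-free case.

\begin{lemma}\label{lem:noise}
Let $I$ and $E$ be as constructed for Theorem \ref{thm:exact}, with minimizer $Z$. Let $\bar X\in\R^{n\times d}$ consist of the retained bands, and put $V=\bar X_{I\cup E}$ and $\Gamma=1+\max_j\|V^{-1}\bar X_j\|_2$. If $\delta=\|V^{-1}N\|_F<\mu_0^2/(16\Gamma)$, then model (\ref{eq:model}) for the data $\bar X+N$ and the same $E$ has a unique minimizer $Z^\delta$. Its row support is $I\setminus E$, and $\|Z^\delta_j-Z_j\|_2\le2\Gamma\delta$ for all $j$.
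\end{lemma}
\noindent The proof is in the appendix.

\section{Application to NMF and blind unmixing}
\label{sec:appl}
\subsection{Computing a factorization}
Once the pure pixels are on a short list, the part of NMF that remains non-convex has only $t^2$ unknowns.

\begin{cor}\label{cor:nmf}
Let $X$ have at most $t$ hidden endmembers. If $t\le2$, an exact non-negative factorization of $X$ with $n$ endmembers can be computed in polynomial time. For any $t\ge1$ and $0<\eta<1$, matrices $\tilde A\in\R^{m\times n}$ and $\tilde S\in\R^{n\times d}$ with $\tilde A,\tilde S\ge0$ and $\max_j\|X_j-\tilde A\tilde S_j\|_1\le\eta$ can be computed in time $d^{O(t)}(2t/\eta)^{O(t^2)}L^{O(1)}$.
\end{cor}
\begin{proof}
Theorem \ref{thm:list} gives a tight $T$. If $t\le2$, the columns of $R$ generate a pointed cone of dimension $t$, which is generated by $t$ of them. Adding these to $X_I$ gives the factorization.

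For general $t$ we may assume that $1/\eta$ is an integer, and we try every set $I$ that passes the test (\ref{eq:lp}). For the true set, $X=X_IS'+BD$, where $S',B\ge0$, the $t$ columns of $B$ sum to one, and $D\in[0,1]^{t\times d}$. Find $t$ columns $J$ of $P_IX$ with the largest absolute determinant. Then $F=(P_IX_J)^{-1}P_IX$ has entries in $[-1,1]$. Since $P_IX=(P_IB)D$ and $P_IB$ is invertible, $D=D_JF$.

Run through all $t\times t$ matrices $D'$ whose entries are multiples of $\eta/t^2$ in $[0,1]$, and put $\tilde D=\max(0,D'F)$. For one of them, $\tilde D$ is entrywise within $\eta/t$ of $D$. For that choice, the linear program that minimizes the largest column $l_1$ norm of $X-X_IS'-B\tilde D$ over $S',B\ge0$ has value at most $\eta$.
\end{proof}

\subsection{Recovering the hidden endmembers}
The hidden endmembers are in general not determined by the data. A standard condition under which they are is expressed through the \emph{uniform pixel purity level} \cite{Lin15}. This is the largest $\gamma\le1$ such that every probability vector of Euclidean norm at most $\gamma$ lies in $\conv(S)$.

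We use the following theorem of Lin et al.\ \cite{Lin18}. Let $A$ have $n\ge3$ independent columns, let the columns of $S$ be probability vectors, and let $\gamma>1/\sqrt{n-1}$. Then the ellipsoid of largest volume in $\conv(AS)$ meets the relative boundary exactly at the $n$ points $q_i=\frac1{n-1}\sum_{k\ne i}A_k$, and so $A_i=\sum_kq_k-(n-1)q_i$. Their convex problem has one constraint for each facet of the data hull, and a polytope with $d$ vertices in dimension $n-1$ can have $d^{\Theta(n)}$ facets. We can replace $n$ by $t$ in this exponent.

\begin{cor}\label{cor:recover}
Let $X=AS$ have at most $t$ hidden endmembers, where $t\ge1$, $n\ge3$ and $\gamma>1/\sqrt{n-1}$. Then $A$ is recovered exactly, up to the order of its columns, from one inscribed ellipsoid problem with $d^{O(t)}$ constraints. These constraints can be computed in time $d^{O(t)}L^{O(1)}$.
\end{cor}
\begin{proof}
The barycenter of a facet of the probability simplex has norm $1/\sqrt{n-1}<\gamma$. So $\conv(X)$ contains a relatively open piece of each facet of $\conv(A)$, and the hyperplane of that facet is spanned by pixels. It contains all but at most one of the $n-t$ pure pixels, so it is spanned by those and at most $t$ further pixels.

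For each listed $I$, form all hyperplanes of the affine hull of $X$ that are spanned by $I$ with at most one pixel removed and at most $t$ added. Keep those that support $\conv(X)$. They cut out a polytope $\mathcal P$ with $\conv(X)\subseteq\mathcal P\subseteq\conv(A)$. The vertices of $\mathcal P$, regarded as data, have purity level at least $\gamma$, so the theorem of \cite{Lin18} applies to $\mathcal P$.
\end{proof}

\section{Limits of the extended model}
\label{sec:limits}
Theorem \ref{thm:list} has two costs that are absent from \cite{EMOSX}. Its running time is exponential in $t$, and also in the excess $e$, whereas (\ref{eq:old}) is solved by the $l_{1,\infty}$ model for any number of dependent endmembers. Under standard assumptions neither cost can be made polynomial.

\begin{thm}\label{thm:hard}
\begin{enumerate}
\item[(a)] Deciding whether $X$ has at most $t$ hidden endmembers is NP-hard when $t$ is part of the input. Under the exponential time hypothesis it cannot be done in time $f(t)L^{o(t)}$ for any computable $f$. The same holds for deciding whether (\ref{eq:l0}) has value $n-t$.
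\item[(b)] For each fixed $t\ge1$ there are data sets with at most $t$ hidden endmembers and arbitrarily large $d$ for which the minimizers of (\ref{eq:l0}) have $\Omega(d^t)$ different row supports.
\item[(c)] Without a bound on $e$, computing the value of (\ref{eq:l0}) is NP-hard for $t=1$.
\end{enumerate}
\end{thm}
\noindent The reductions are given in the appendix.

\section{Future research}
\label{sec:future}
We have extended exact convex selection of pure pixels to data in which $t$ endmembers are never observed alone, and determined the order of the exponent in its cost. The results are theoretical. The constants in Lemma \ref{lem:near} are not optimized, and enumerating $E$ is realistic only for very small $t$, so a practical rule for choosing $E$ would be valuable. We do not know whether Theorem \ref{thm:exact} holds with $|E|=O(t)$. For $t\ge3$ and without an identifiability condition, Corollary \ref{cor:nmf} gives an approximation scheme only, and the complexity of exact factorization in that case is left open.

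\appendix
\section*{Proof of Lemma \ref{lem:noise}}
\begin{proof}
The perturbed columns $I\cup E$ form the matrix $V(\Id+D)$, where $D=V^{-1}N_{I\cup E}$ has operator norm at most $\delta<1/2$. So they are still a basis. The coordinates of pixel $j$ in this basis change by
\[
(\Id+D)^{-1}\big(V^{-1}N_j-DV^{-1}\bar X_j\big),
\]
which has norm at most $2\Gamma\delta<\mu_0^2/8$. By (\ref{eq:margin}), the perturbed $C_j$ has norm less than one for every $j\notin I\setminus E$. The proof of Lemma \ref{lem:ball} uses neither non-negativity nor normalization of the data, so the lemma applies and gives all the claims.
\end{proof}

\section*{Proof of Theorem \ref{thm:hard}}
\begin{proof}
(a) Hitting Set asks whether some $t$ elements of $\{1,\dots,n\}$ meet each of the distinct non-empty sets $\Sigma_1,\dots,\Sigma_p$. It is NP-hard, and under the exponential time hypothesis it has no algorithm with running time $f(t)(n+p)^{o(t)}$ \cite{CHKX}. Replacing each element by $t+2$ copies, we may assume $|\Sigma_j|\ge t+2$, where $t\ge1$.

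Let $\beta=1/(4n^2)$ and $\eta=1/(8n^3)$. Let $v_j\in\R^n$ have entries $-\eta$ outside $\Sigma_j$ and a constant $\omega_j$ on $\Sigma_j$, chosen so that the entries sum to one. Then
\[
\frac1n\le\omega_j\le\frac{1+n\eta}{t+2}<\frac1{t+1}.
\]
Put
\[
V=[\Id,v_1,\dots,v_p],\qquad\Phi=\tfrac12\Id+\tfrac1{2n}\one\one^\top,\qquad X=\Phi V .
\]
The invertible matrix $\Phi$ maps every vector with sum one and entries at least $-1/n$ to a probability vector. So $X$ is a valid data matrix of rank $n$.

Suppose that $U$ is a hitting set of size $t$. Let $\Psi$ have columns $(1-n\beta)\mathbf e_u+\beta\one$ for $u\in U$ and $\mathbf e_u$ otherwise, where $\mathbf e_u$ is the $u$th unit vector. Every entry of $\Psi v_j$ is at least
\[
-\eta+\beta\one_U^\top v_j\ge-\eta+\beta(1/n-n\eta)\ge0 ,
\]
so $S=\Psi V\ge0$. The columns of $\Psi$ sum to one, and $\|\Psi-\Id\|\le1/(2n)$ in the $l_1$ operator norm. Hence $\|\Psi^{-1}-\Id\|\le1/n$, and the columns of $A=\Phi\Psi^{-1}$ are probability vectors. Now $X=AS$ and $A_u=X_u$ for $u\notin U$. Thus $X$ has at most $t$ hidden endmembers, and (\ref{eq:l0}) has value $n-t$.

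Conversely, let $T$ be tight with support $I$. By Lemma \ref{lem:lp} there are $y_i\in\R^n$, $i\in I$, with $T_{i,k}=y_i^\top V_k$ and $y_i^\top V_i=1$. The first $n$ columns of $V$ and (\ref{eq:basic}) show that $y_i\ge0$ and $h=\one-\sum_iy_i\ge0$. If $V_i$ is a unit vector, then $\|y_i\|_1\ge1$. If $V_i=v_j$, then $\|y_i\|_1\ge1/\omega_j>t+1$. Since $\sum_i\|y_i\|_1\le n$ and $|I|=n-t$, the second case cannot occur, and $I\subseteq\{1,\dots,n\}$.

Let $U=\{1,\dots,n\}\setminus I$. By (\ref{eq:basic}), $h^\top V_k=\|R_k\|_1$. So $h$ vanishes on $I$, and it is positive on $U$ because $X_u\notin\range X_I$ for $u\in U$. If some $\Sigma_j$ missed $U$, we would have $h^\top v_j<0$, which is impossible. Hence $U$ is a hitting set of size $t$.

(b) Use the construction of (a) with $t$ disjoint sets of size $n/t\ge t+2$. There are $d=n+t$ pixels and $(n/t)^t$ hitting sets of size $t$, and each gives a different support.

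(c) Take a graph with $k\ge2$ vertices and independence number $\alpha$. Use one band called $0$, one band for each vertex and one for each edge. Let $a_v$ be the indicator of the vertex $v$ and its incident edges, and let $\bar a_v=\one-a_v$. The pixels are these $2k$ vectors; their normalization is irrelevant. We show that (\ref{eq:l0}) with $t=1$ has value $2k-\alpha$.

If $U$ is an independent set, then $b=\one-\sum_{u\in U}a_u\ge0$, and $\bar a_v=b+\sum_{u\in U\setminus\{v\}}a_u$ for $v\in U$. So these $|U|$ pixels can be dropped from the dictionary, with a residual of rank one.

For the converse, note that every pixel is an extreme ray of the data cone. Indeed, the $a_v$ are linearly independent and are the only pixels that vanish in band $0$, and $\bar a_v$ is the only pixel that is positive in band $0$ and zero in band $v$. The columns of a feasible residual are non-negative multiples of one vector $b\ge0$ in $\range X$. After scaling, $b=\lambda\one-\sum_v\xi_va_v$ with $\lambda\in\{0,1\}$. Each dropped pixel is a non-negative combination of $b$ and the retained pixels.

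If $\lambda=0$, the vertex bands give $\xi\le0$, so $b$ lies in the data cone. It can then replace at most one extreme ray, and $1\le\alpha$. If $\lambda=1$, band $0$ shows that no $a_v$ is dropped. If $\bar a_v$ is dropped, bands $0$ and $v$ show that its representation uses $b$ and that $b$ vanishes in band $v$, so $\xi_v=1$. The band of an edge $uv$ gives $\xi_u+\xi_v\le1$. Hence the dropped pixels correspond to an independent set.
\end{proof}

\end{document}
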